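\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A modified log-Sobolev inequality for Lipschitz functionals of Hermitian determinantal processes, with a gradient analog}
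\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove, using exterior algebra and analytic continuation, that every finite determinantal point process with a Hermitian kernel satisfies a modified log-Sobolev inequality of Poisson type, for functionals whose add-one cost is bounded. As for a Poisson process, the cost is weighted by the intensity alone. The constant is uniform over all such kernels, including projections, and it is optimal for small costs. We deduce concentration inequalities of Poisson type. We also give a version with the ordinary gradient, for free fermions with a spectral gap on a compact manifold, such as the spherical ensemble. There the constant depends on the gap and on the oscillation of the functional in one variable.
\end{abstract}

\section{Introduction and definitions}

The subject of this paper is the comparison of determinantal point processes with Poisson processes at the level of entropy inequalities. Background on determinantal processes can be found in \cite{HKPV,Lyons}.

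We fix a standard Borel space $\XX$ with a $\sigma$-finite measure $\lambda$. A configuration $\xi$ is a finite sum of Dirac masses on $\XX$, repetitions being allowed, and $|\xi|$ is its number of points. For a random variable $U\geq 0$ we write $\ent(U)=\EE[U\log U]-\EE[U]\log\EE[U]$.

\begin{definition}\label{def:main}
Let $K(x,y)=\sum_k\kappa_k v_k(x)\overline{v_k(y)}$, where the $v_k$ are orthonormal in $L^2(\lambda)$, $0<\kappa_k\leq 1$ and $\sum_k\kappa_k<\infty$. We write $\|K\|=\max_k\kappa_k$.
\begin{enumerate}
\item A random configuration $X$ is determinantal with kernel $K$, written $X\sim DPP(K)$, if its correlation functions with respect to $\lambda$ are $\det[K(x_k,x_l)]_{k,l\leq n}$ for all $n$. Its intensity is the finite measure $\mu(dx)=K(x,x)\lambda(dx)$.
\item The add-one cost of a measurable real function $h$ on configurations is $D_xh(\xi)=h(\xi+\delta_x)-h(\xi)$. We call $h$ $b$-Lipschitz if $|D_xh(\xi)|\leq b$ for all $x$ and $\xi$, and we set
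\[
V_h(\xi)=\int_\XX \big(D_xh(\xi)\big)^2\,\mu(dx).
\]
\end{enumerate}
\end{definition}

Inside expectations we abbreviate $h(X)$ to $h$. The next two results are known, and we refer to \cite{HKPV} and \cite{Wu} respectively for proofs.

\begin{proposition}\label{prop:facts}
The law $DPP(K)$ exists and is unique, and its restriction to a measurable set is determinantal with the restricted kernel. If $K$ is a projection of rank $n$, there are exactly $n$ points, with joint density $|\det[v_k(x_l)]|^2/n!$. In general, $DPP(K)$ is obtained by keeping each $v_k$ independently with probability $\kappa_k$ and sampling the corresponding projection process. In particular $\EE[e^{s|X|}]\leq\exp((e^s-1)\mu(\XX))$.
\end{proposition}

\begin{proposition}
A Poisson process with finite intensity $\mu$ satisfies
\begin{equation}\label{eq: wu}
\ent(e^h)\leq \EE\Big[e^h\int_\XX\big(D_xh\,e^{D_xh}-e^{D_xh}+1\big)\mu(dx)\Big]\leq \frac{e^{b}}{2}\,\EE[e^hV_h]
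\end{equation}
for every $b$-Lipschitz function $h$.
\end{proposition}

Inequalities of the second form, in which the constant depends on a bound for the increments, were introduced by Bobkov and Ledoux \cite{BL97,BL98}. They are a standard route to concentration on Poisson space.

Johnson \cite{Johnson} extended \eqref{eq: wu} to positive mass functions $f$ on $\NN$ for which the increments of $f(k-1)/f(k)$ are at least $1/\alpha$. The strong log-concavity parameter $\alpha$ then takes the place of the mean. Hillion, Johnson and Saumard \cite{HJS} showed that $\alpha$ strictly exceeds the variance unless $f$ is Poisson, and the excess can be arbitrarily large. For a sum of independent Bernoulli variables with parameters $\kappa_k$, which is the law of $|X|$, one has $\alpha=\sum_k\kappa_k/(1-\kappa_k)$. On the other hand, Daly and Johnson \cite{DJ} proved that the Poincar\'e constant of such a sum is at most its mean, and Johnson asks in \cite[Section 7]{Johnson} whether the two approaches can be combined.

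The same loss occurs in higher dimensions. The inequalities of Cryan, Guo and Mousa \cite{CGM}, Hermon and Salez \cite{HS} and Chen and Wang \cite{CW} hold for classes larger than the determinantal one, but their rates depend on the configuration. In \cite{CW} the weight of $D_xh$ is the conditional intensity at $x$. The uniform bound on this weight \cite{GY} gives the intensity $\mu$ only at the price of a factor $(1-\|K\|)^{-1}$. This is infinite for projections, hence for uniform spanning trees and for the eigenvalues of GUE or Ginibre matrices. Anari, Liu and Vuong \cite{ALV} do work with the marginals, for strongly Rayleigh measures on a finite set, and obtain entropy contraction up to polylogarithmic factors in the size of that set. This leads to the question: does $DPP(K)$ satisfy a modified log-Sobolev inequality governed by its intensity alone, with a constant independent of $K$?

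\medskip

Theorem \ref{thm:main} shows that it does: for every $b$-Lipschitz $h$,
\[
\ent(e^h)\leq e^{5b}\,\EE[e^hV_h].
\]
The value $1$ of the constant at $b=0$ is optimal, and exponential growth in $b$ is unavoidable. Section \ref{sec:main} reduces the theorem to an entropy bound for a quadratic form which is not Markovian in general. Section \ref{sec:complex} proves that bound, and contains the main new idea, which is to evaluate the form on complex powers of $e^h$. Section \ref{sec:conc} derives concentration inequalities, and Section \ref{sec:grad} gives the version with the ordinary gradient.

\section{The Poisson-type inequality via exterior algebra}\label{sec:main}

\begin{theorem}\label{thm:main} \mbox{ }
\begin{enumerate}
\item[(a)] Let $X\sim DPP(K)$, with $K$ as in Definition \ref{def:main}. For every $b$-Lipschitz function $h$,
\begin{equation}\label{eq:main}
\ent(e^h)\leq\frac{1+\|K\|}{2}\,e^{5b}\,\EE[e^hV_h].
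\end{equation}
\item[(b)] Let $C(b)$ be the least constant such that $\ent(e^h)\leq C(b)\,\EE[e^hV_h]$ for all such $K$ and $h$. Then for every $b>0$,
\[
\max\Big(1,\frac{b-2}{b^2}\,e^b\Big)\leq C(b)\leq e^{5b}.
\]
\end{enumerate}
\end{theorem}

We recall the description of determinantal measures by exterior algebra, as used by Lyons \cite{Lyons}. Let $E$ be a finite ordered set, and $(e_j)_{j\in E}$ the canonical basis of $\CC^E$. Inner products are linear in the second argument. The exterior algebra of $\CC^E$ has the orthonormal basis $e_S=\bigwedge_{j\in S}e_j$, indexed by the subsets $S\subset E$. A function $\phi$ of $S$ acts on it by $\phi e_S=\phi(S)e_S$.

Write $c^*(v)\eta=v\wedge\eta$, and let $c(v)$ be the adjoint of $c^*(v)$. Then
\[
c^*(v)c^*(w)=-c^*(w)c^*(v),\qquad c(v)c^*(w)+c^*(w)c(v)=\langle v,w\rangle ,
\]
and in particular
\begin{equation}\label{eq:car}
\|c(v)\eta\|^2+\|c^*(v)\eta\|^2=\|v\|^2\|\eta\|^2 .
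\end{equation}

Let $H\subset\CC^E$ be a subspace with orthonormal basis $v_1,\ldots,v_n$. Let $P$ be the orthogonal projection onto $H$, and $P^\perp=I-P$. Put $\Psi=v_1\wedge\cdots\wedge v_n$. The random set $Y\sim DPP(P)$ satisfies $\PP(Y=S)=|\Psi(S)|^2$, and its marginals are $m_j=\PP(j\in Y)=\|Pe_j\|^2$. For complex-valued $\phi$ we define
\begin{equation}\label{eq:defN}
\cN_H(\phi)=\sum_{k=1}^n\|c^*(v_k)\phi\Psi\|^2=\sum_{j\in E}\|c(P^\perp e_j)\phi\Psi\|^2 .
\end{equation}
To see that the two sums agree, note that $\Phi=\phi\Psi$ has degree $n$, so the Hermitian form $v\mapsto\|c(v)\Phi\|^2$ has trace $n\|\Phi\|^2$. Split this trace between $H$ and $H^\perp$, and use \eqref{eq:car} on $H$. In the language of fermions, the first sum counts holes in $H$ and the second counts particles outside $H$.

The theorem follows by placing $\cN_H$ between the two sides of \eqref{eq:main}. We call two $n$-element sets $S,T$ adjacent if $|S\setminus T|\leq1$. We denote by $\omega$ the probability measure on the line $z=\frac12+it$ given by
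\[
\omega(dz)=\frac{dt}{2\pi(\frac14+t^2)} .
\]
The following proposition is proved in Section \ref{sec:complex}.

\begin{proposition}\label{prop:ent}
Let $h$ be a real function such that $|h(S)-h(T)|\leq\tau$ for all adjacent $n$-element sets $S,T\subset E$. Put $\phi_z=e^{zh}/z$. Then
\begin{equation}\label{eq:ent}
\ent\big(e^{h(Y)}\big)\leq\frac{e^{2\tau}}{2}\int\cN_H(\phi_z)\,\omega(dz).
\end{equation}
\end{proposition}

In the other direction, $\cN_H$ is dominated by the add-one cost.

\begin{proposition}\label{prop:dom}
Let $\phi$ be a complex function on the subsets of $E$ which depends only on $S\cap E'$, for some $E'\subset E$. Let $Q$ be the coordinate projection onto $\CC^{E'}$, and $\kappa=\|PQP\|$. Then
\[
\cN_H(\phi)\leq(1+\kappa)\sum_{j\in E'}m_j\,\EE\big|\phi(Y\cup\{j\})-\phi(Y)\big|^2 .
\]
\end{proposition}

\begin{proof}
Put $\Phi=\phi\Psi$ and $d_j(S)=\phi(S\cup\{j\})-\phi(S)$, so that $d_j=0$ for $j\notin E'$. On each $e_S$ one checks that $\phi\,c^*(e_j)-c^*(e_j)\,\phi=c^*(e_j)\,d_j$. Since $c^*(v_k)\Psi=0$, this gives
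\[
c^*(v_k)\Phi=-\sum_{j\in E'}v_k(j)\,c^*(e_j)d_j\Psi .
\]
We take the inner product with $c^*(v_k)\Phi$ and sum over $k$. As $\sum_k\overline{v_k(j)}v_k=Pe_j$, we obtain
\begin{equation}\label{eq:dual}
\cN_H(\phi)=-\sum_{j\in E'}\langle d_j\Psi,\,c(e_j)\eta_j\rangle,\qquad\text{where }\eta_j=c^*(Pe_j)\Phi .
\end{equation}
Now $c(e_j)=c(Pe_j)+c(P^\perp e_j)$. The operator $c^*(Pe_j)$ anticommutes with $c(P^\perp e_j)$ and annihilates $\eta_j$. Hence $c(Pe_j)\eta_j$ is orthogonal to $c(P^\perp e_j)\eta_j=-c^*(Pe_j)c(P^\perp e_j)\Phi$. By \eqref{eq:car},
\[
\|c(e_j)\eta_j\|^2\leq m_j\big(\|c^*(Pe_j)\Phi\|^2+\|c(P^\perp e_j)\Phi\|^2\big).
\]
We sum the two terms in the bracket over $j\in E'$. The second contributes at most $\cN_H(\phi)$, by \eqref{eq:defN}. For the first, write $\|c^*(v)\Phi\|^2=\langle v,Gv\rangle$ for $v\in H$, where $G$ is a positive semidefinite operator on $H$ with trace $\cN_H(\phi)$. The sum is then $\tr(GPQP)\leq\kappa\,\cN_H(\phi)$. Applying the Cauchy--Schwarz inequality to \eqref{eq:dual} gives
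\[
\cN_H(\phi)^2\leq(1+\kappa)\,\cN_H(\phi)\sum_{j\in E'}m_j\|d_j\Psi\|^2 ,
\]
and $\|d_j\Psi\|^2=\EE|d_j(Y)|^2$.
\end{proof}

To pass from finite sets to general spaces, we use an exact discretization. Let $H$ be an $n$-dimensional subspace of $L^2(\lambda)$, with orthonormal basis $(v_k)$, and let $(B_l)$ be a finite measurable partition of the space into cells. Choose an orthonormal basis $(e_j)_{j\in E_l}$ of each space $\mathbf 1_{B_l}H$, and let $E$ be the disjoint union of the $E_l$. This identifies $\bigoplus_l\mathbf 1_{B_l}H$ with $\CC^E$, so $H$ becomes a subspace of $\CC^E$. We also identify $w_1\wedge\cdots\wedge w_n$ with the antisymmetric function $\det[w_k(x_l)]/\sqrt{n!}$, which is an isometry.

\begin{lemma}\label{lem:cells}
Under these identifications, multiplication by a function $g$ of the numbers of points in the cells is the diagonal operator $e_S\mapsto g\big((|S\cap E_l|)_l\big)e_S$. The cell counts of the projection process associated with $H$ have the law of $(|Y\cap E_l|)_l$, and $\sum_{j\in E_l}m_j=\sum_k\|\mathbf 1_{B_l}v_k\|^2$.
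\end{lemma}

\begin{proof}
The function $e_S$ vanishes unless exactly $|S\cap E_l|$ of its variables lie in $B_l$, for each $l$. This proves the first claim. The second follows by computing $\langle\Psi,g\Psi\rangle$ in both descriptions, and the third by taking expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $K$ has finite rank $n$, and that $h$ depends only on the counts in a partition $B_1,\ldots,B_d$ of $\XX$. Adjoin to $\XX$ a cell $B_0=\{1,\ldots,n\}$ with counting measure, and let $H$ be spanned by the orthonormal functions
\[
\sqrt{\kappa_k}\,v_k\oplus\sqrt{1-\kappa_k}\,\mathbf 1_{\{k\}},\qquad 1\leq k\leq n .
\]
The restriction to $\XX$ of the associated projection process is $DPP(K)$. We apply Lemma \ref{lem:cells} and take $E'=E_1\cup\cdots\cup E_d$. Then $\kappa=\|K\|$, and $\sum_{j\in E_l}m_j=\mu(B_l)$ for $l\geq1$. Moving one point changes $h$ by at most $2b$, so Proposition \ref{prop:ent} applies with $\tau=2b$. For $\re z=\frac12$ we have
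\[
|D_x\phi_z|^2=e^h\,\Big|\int_0^{D_xh}e^{zs}\,ds\Big|^2\leq e^b\,e^h\,(D_xh)^2 .
\]
Proposition \ref{prop:dom} therefore gives $\cN_H(\phi_z)\leq(1+\|K\|)\,e^b\,\EE[e^hV_h]$ on the whole line, and \eqref{eq:main} follows.

Next let $K$ have finite rank and let $h$ be any $b$-Lipschitz function. Take an increasing sequence of finite partitions generating the $\sigma$-algebra. We ignore cells of $\mu$-measure zero, on which all the $v_k$ vanish almost everywhere. Define $h_N(\xi)$ as the average of $h$ when each point of $\xi$ is resampled independently from $\mu$ conditioned on its cell in the $N$-th partition. Then $h_N$ depends only on the cell counts. It is $b$-Lipschitz, since $D_xh_N$ is an average of add-one costs of $h$.

By martingale convergence, $h_N\to h$ on $l$-point configurations $\mu^{\otimes l}$-almost everywhere, for each $l$. By Proposition \ref{prop:facts}, the law of the points of $X$ on $\{|X|=l\}$ is absolutely continuous with respect to $\mu^{\otimes l}$. Thus $h_N(X)\to h(X)$ almost surely, and $D_xh_N(X)\to D_xh(X)$ almost everywhere for $\PP\otimes\mu$. Since $|h_N(X)|\leq|h(0)|+b|X|$ and $|X|$ has all exponential moments, dominated convergence gives \eqref{eq:main}.

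For general $K$, keep the first $n$ terms of its expansion. This does not increase $\|K\|$ or $\mu$. By Proposition \ref{prop:facts}, the truncated processes converge to $X$ in total variation, and the exponential moments of their numbers of points are uniformly bounded. The functions $e^h$, $he^h$ and $e^hV_h$ are bounded by a multiple of $e^{2b|\xi|}$, so their expectations converge. This proves (a).

For (b), take $\XX=[0,1]$ with Lebesgue measure and $K\equiv p$. Then $X$ is one uniform point with probability $p$, and is empty otherwise. First let $p=1$. Let $F(\xi)$ be the average of $\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$ over the points of $\xi$, with $F(0)=0$. Then $\var(F)=1$ and $V_F(X)=\frac12$. For $h=\varepsilon F$, both $\ent(e^h)$ and $\EE[e^hV_h]$ are equivalent to $\varepsilon^2/2$ as $\varepsilon\to0$, so $C(b)\geq1$.

Now let $p=e^{-b}$ and $h(\xi)=b\min(|\xi|,1)$. Then $\ent(e^h)=b-(2-p)\log(2-p)\geq b-2$, whereas $\EE[e^hV_h]\leq b^2e^{-b}$. This gives the other lower bound.
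\end{proof}

The theorem also applies to infinite processes with a Hermitian, locally trace class kernel, such as the sine and Ginibre processes, provided that $h$ depends only on the points in a set of finite intensity. It suffices to restrict the kernel to that set, and the constant does not depend on the set.

\section{An entropy bound using complex powers}\label{sec:complex}

This section takes place on the finite set $E$. We reveal the sites one at a time, as in the martingale method of Lu and Yau \cite{LuYau}. At each step we compare the entropy that is revealed with the decrease of $\cN_H$.

Fix a site $j$ with $0<m<1$, where $m=m_j$. Define the unit vectors
\[
p=\frac{Pe_j}{\sqrt m},\qquad q=\frac{P^\perp e_j}{\sqrt{1-m}},\qquad r=\sqrt{1-m}\,p-\sqrt m\,q .
\]
The pairs $(p,q)$ and $(e_j,r)$ are orthonormal bases of the same plane, and
\[
p=\sqrt m\,e_j+\sqrt{1-m}\,r,\qquad q=\sqrt{1-m}\,e_j-\sqrt m\,r .
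\]
The orthogonal complement $H'$ of $p$ in $H$ is orthogonal to this plane. We choose $v_1=p$, and put
\[
\Psi'=v_2\wedge\cdots\wedge v_n,\qquad\Psi_1=e_j\wedge\Psi',\qquad\Psi_0=r\wedge\Psi' .
\]
Let $\chi(S)=\mathbf 1_{\{j\in S\}}$. Then $\chi\Psi=\sqrt m\,\Psi_1$ and $(1-\chi)\Psi=\sqrt{1-m}\,\Psi_0$. We recover the fact \cite{Lyons} that the laws of $Y$ given $j\in Y$ and given $j\notin Y$ are the projection processes of $H_1=\CC e_j\oplus H'$ and $H_0=\CC r\oplus H'$.

The effect of this conditioning is described by the single operator $A=c^*(p)c(q)$. Expanding $p$ and $q$ in the canonical basis shows that, in degree $n$, the entry $A(S,T)$ vanishes unless $S$ and $T$ are adjacent.

\begin{lemma}\label{lem:step} \mbox{ }
\begin{enumerate}
\item[(a)] For every complex function $\phi$,
\[
\cN_H(\phi)=m\,\cN_{H_1}(\phi)+(1-m)\,\cN_{H_0}(\phi)+\|A\phi\Psi\|^2 .
\]
\item[(b)] Let $h$ be as in Proposition \ref{prop:ent}, and put $u_1=\EE[e^h\mid j\in Y]$ and $u_0=\EE[e^h\mid j\notin Y]$. Then
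\[
\langle\Psi,Ae^h\Psi\rangle=\sqrt{m(1-m)}\,(u_1-u_0)\qquad\text{and}\qquad e^{-\tau}\leq u_1/u_0\leq e^\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Phi=\phi\Psi$, and use the first expression in \eqref{eq:defN}. For $k\geq2$ the vector $v_k$ is orthogonal to $e_j$, so $c^*(v_k)$ commutes with $\chi$ and
\[
\|c^*(v_k)\Phi\|^2=\|c^*(v_k)\chi\Phi\|^2+\|c^*(v_k)(1-\chi)\Phi\|^2 .
\]
Thus the terms coming from $H'$ cancel in (a). The remaining term of $m\,\cN_{H_1}(\phi)$ is $\|c^*(e_j)\chi\Phi\|^2=0$. The remaining term of $(1-m)\,\cN_{H_0}(\phi)$ is
\[
\|(1-\chi)c^*(r)\Phi\|^2=\|e_j\wedge r\wedge\Phi\|^2=\|q\wedge p\wedge\Phi\|^2 .
\]
By \eqref{eq:car}, $\|c^*(p)\Phi\|^2-\|c^*(q)c^*(p)\Phi\|^2=\|c(q)c^*(p)\Phi\|^2=\|A\Phi\|^2$. This proves (a).

For (b), we have $A^*\Psi=q\wedge\Psi'=\sqrt{1-m}\,\Psi_1-\sqrt m\,\Psi_0$. Since $\Psi_1$ and $\Psi_0$ have disjoint supports, pairing this with $e^h\Psi$ gives the identity.

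The bound on $u_1/u_0$ is a case of the stochastic covering property \cite{PP}, and we prove it by the domination argument of \cite{Lyons}. The contraction $U=c^*(r)c(e_j)$ connects only adjacent sets, and $U\Psi_1=\Psi_0$. Hence for every real $s$,
\[
\|\mathbf 1_{\{h>s+\tau\}}\Psi_0\|=\|\mathbf 1_{\{h>s+\tau\}}\,U\,\mathbf 1_{\{h>s\}}\Psi_1\|\leq\|\mathbf 1_{\{h>s\}}\Psi_1\| .
\]
Squaring and integrating against $e^s\,ds$ gives $u_0\leq e^\tau u_1$. The same argument with $U^*\Psi_0=\Psi_1$ gives $u_1\leq e^\tau u_0$.
\end{proof}

The two parts of the lemma do not yet match. Part (b) expresses the revealed entropy through $Ae^h\Psi$. Part (a) is quadratic in $\phi$, so it has the homogeneity of the entropy when $|\phi|^2$ is proportional to $e^h$. This holds for all the powers $e^{zh}$ with $\re z=\frac12$, and the locality of $A$ lets us pass from that line to the point $z=1$. Conjugating a local operator by the exponential of a Lipschitz function is an idea of Combes and Thomas \cite{CT}.

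\begin{lemma}\label{lem:cont}
For $h$ as in Proposition \ref{prop:ent},
\[
|\langle\Psi,Ae^h\Psi\rangle|^2\leq e^\tau\,\EE[e^{h(Y)}]\int\|A\phi_z\Psi\|^2\,\omega(dz).
\]
\end{lemma}

\begin{proof}
For an $n$-element set $S$, consider
\[
G_S(z)=e^{-z(h(S)+\tau)}(A\phi_z\Psi)(S)=\frac1z\sum_TA(S,T)\Psi(T)\,e^{z(h(T)-h(S)-\tau)} .
\]
Only sets $T$ adjacent to $S$ contribute, and for these $h(T)-h(S)-\tau\leq0$. So $G_S$ is holomorphic and bounded on the half-plane $\re z\geq\frac12$. The measure $\omega$ is the harmonic measure of this half-plane at the point $1$, so $G_S(1)=\int G_S\,d\omega$. Jensen's inequality gives $|G_S(1)|^2\leq\int|G_S|^2d\omega$, that is,
\[
e^{-h(S)}\,|(Ae^h\Psi)(S)|^2\leq e^\tau\int|(A\phi_z\Psi)(S)|^2\,\omega(dz).
\]
We sum over $S$ and use $|\langle\Psi,Ae^h\Psi\rangle|\leq\|e^{h/2}\Psi\|\,\|e^{-h/2}Ae^h\Psi\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ent}]
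We fix $E$, $n$ and $h$, and argue by induction on the number of sites with $0<m_j<1$. If there are none, $Y$ is deterministic and the entropy is zero. Otherwise we choose such a site $j$. Both $H_1$ and $H_0$ have fewer such sites.

Put $u=mu_1+(1-m)u_0=\EE[e^{h(Y)}]$, and let $\ent_1$ and $\ent_0$ be the entropies under the two conditional laws. Then
\[
\ent(e^h)=m\ent_1(e^h)+(1-m)\ent_0(e^h)+R,
\]
where $R=mu_1\log u_1+(1-m)u_0\log u_0-u\log u$. The second derivative of $s\log s$ is $1/s$, and $\min(u_0,u_1)\geq e^{-\tau}u$. Hence, by Lemma \ref{lem:step}(b) and Lemma \ref{lem:cont},
\[
R\leq\frac{m(1-m)(u_1-u_0)^2}{2\min(u_0,u_1)}\leq\frac{e^\tau}{2u}\,|\langle\Psi,Ae^h\Psi\rangle|^2\leq\frac{e^{2\tau}}2\int\|A\phi_z\Psi\|^2\,\omega(dz).
\]
We bound $\ent_1$ and $\ent_0$ by the induction hypothesis. By Lemma \ref{lem:step}(a), applied to each $\phi_z$, the three bounds add up to the right-hand side of \eqref{eq:ent}.
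\end{proof}

\begin{remark}
The restriction to bounded increments is used in an essential way. The first inequality of \eqref{eq: wu} does not extend to determinantal processes with any universal constant. Indeed, take $K\equiv p$ on $[0,1]$, and let $e^h$ tend to the indicator of the empty configuration. The two sides tend to $(1-p)\log\frac1{1-p}$ and $p(1-p)$, and their ratio is unbounded as $p\to1$. We do not know whether the symmetrized inequality $\ent(e^h)\leq C\,\EE\int D_xe^h\,D_xh\,\mu(dx)$ holds for all $h$ with a universal $C$.
\end{remark}

\section{Concentration of Poisson type}\label{sec:conc}

Once Theorem \ref{thm:main} is available, the usual forms of Herbst's argument \cite{BG,BL98,BLM} apply as they do on Poisson space.

\begin{corollary}\label{cor:conc}
Let $X\sim DPP(K)$, with $K$ as in Definition \ref{def:main}. Let $F$ be $b$-Lipschitz, and let $s>0$.
\begin{enumerate}
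\item[(a)] If $V_F(X)\leq v$ almost surely, then
\[
\PP(|F-\EE F|\geq s)\leq2\exp\Big(-\frac s{10b}\log\Big(1+\frac{5bs}{2v}\Big)\Big).
\]
\item[(b)] If $V_F(X)\leq aF(X)$ almost surely, for some $a>0$, then
\[
\PP(|F-\EE F|\geq s)\leq2\exp\Big(-\min\Big(\frac{s^2}{22\,a\,\EE F},\ \frac s{12\max(a,b)}\Big)\Big).
\]
\item[(c)] Without any assumption on $V_F$, we have $\EE\exp(F-\EE F)\leq\EE\exp(2e^{5b}V_F)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\psi(\theta)=\log\EE[e^{\theta F}]$, so that $\psi(\theta)/\theta\to\EE F$ as $\theta\to0$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:herbst}
\Big(\frac{\psi(\theta)}\theta\Big)'=\frac{\ent(e^{\theta F})}{\theta^2\,\EE[e^{\theta F}]}\leq e^{5b|\theta|}\,\frac{\EE[e^{\theta F}V_F]}{\EE[e^{\theta F}]} .
\end{equation}
In case (a), integration gives $\psi(\theta)-\theta\,\EE F\leq\frac{v\theta}{5b}(e^{5b\theta}-1)$ for $\theta>0$. We apply Markov's inequality with $e^{5b\theta}=1+\frac{5bs}{2v}$, and repeat the argument for $-F$.

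In case (b), let $|\theta|\leq\theta_0=1/(6\max(a,b))$. The right-hand side of \eqref{eq:herbst} is then at most $ea\,\psi'(\theta)$. For either sign of $\theta$, integration gives $\psi(\theta)\leq\theta\,\EE F/(1-ea\theta)$. Hence $\psi(\theta)-\theta\,\EE F\leq2ea\theta^2\,\EE F$. We apply Markov's inequality with $|\theta|=\min(\theta_0,s/(4ea\,\EE F))$, and use $8e<22$.

For (c), put $W=2e^{5b}V_F$ and let $0<\theta\leq1$. Theorem \ref{thm:main} and the variational formula for the entropy give
\[
2\ent(e^{\theta F})\leq\EE[e^{\theta F}\theta^2W]\leq\ent(e^{\theta F})+\EE[e^{\theta F}]\log\EE[e^{\theta^2W}] .
\]
By Jensen's inequality, $\log\EE[e^{\theta^2W}]\leq\theta^2\log\EE[e^W]$. So $(\psi/\theta)'\leq\log\EE[e^W]$, and we integrate over $(0,1]$.
\end{proof}

Pemantle and Peres \cite{PP} proved concentration for $b$-Lipschitz functionals with a variance proxy of order $b^2\mu(\XX)$, which is the largest possible value of $V_F$. Weighted refinements are given in \cite{AP}. In Corollary \ref{cor:conc} the locations at which the add-one cost is large may depend on the configuration.

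Applying \eqref{eq:main} to $\varepsilon F$ and letting $\varepsilon\to0$ gives $\var(F)\leq(1+\|K\|)\,\EE[V_F]$. Such a variance inequality yields only exponential tails on the scale $\sqrt v$. Part (a) gives Gaussian tails up to $s=v/b$, and Poisson tails beyond.

\medskip

As an example, let $X$ be a determinantal process on $\RR^d$ with a Hermitian, locally trace class kernel and intensity at most $\rho$. Centre a ball of volume $\beta$ at each point, and let $F$ be the volume left uncovered in a bounded Borel set. Then $|D_xF|\leq\beta$, and Fubini's theorem gives $\int|D_xF|\,dx=\beta F$. Hence $V_F\leq\rho\beta^2F$, and (b) applies with $b=\beta$ and $a=\rho\beta^2$. The resulting bound involves the expected uncovered volume, and does not involve the number of points or the size of the set.

\section{A gradient analog}\label{sec:grad}

Proposition \ref{prop:ent} can be combined with any energy that dominates $\cN_H$. When $H$ is a spectral subspace, a spectral gap provides one.

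Let $M$ be a compact Riemannian manifold without boundary. Let $T=\nabla^*\nabla+U$ act on the sections of a Hermitian line bundle with a unitary connection $\nabla$, where $U$ is a smooth real potential. Write $\lambda_1\leq\lambda_2\leq\cdots$ for its eigenvalues, and $v_1,v_2,\ldots$ for orthonormal eigensections. The process of $n$ free fermions has density $|\det[v_k(x_l)]_{k,l\leq n}|^2/n!$ on $M^n$. We write $|\nabla h|^2=\sum_{l=1}^n|\nabla_{x_l}h|^2$.

\begin{theorem}\label{thm:grad}
Suppose that $\gamma=\lambda_{n+1}-\lambda_n>0$. Let $h:M^n\to\RR$ be smooth and symmetric, and suppose that changing a single variable changes $h$ by at most $\tau$. Then the process of $n$ free fermions satisfies
\begin{equation}\label{eq:grad}
\ent(e^h)\leq\frac{e^{2\tau}}{2\gamma}\,\EE\big[e^h|\nabla h|^2\big].
\end{equation}
\end{theorem}

\begin{proof}
A measurable unitary trivialization identifies sections with functions. Let $H$ be the span of $v_1,\ldots,v_n$, and $\Psi=v_1\wedge\cdots\wedge v_n$. Define an operator $N$ on antisymmetric functions of $n$ variables by letting it multiply $v_{k_1}\wedge\cdots\wedge v_{k_n}$ by the number of indices $k_l$ exceeding $n$. Equivalently, $N$ is the sum of the projections onto $H^\perp$ in each variable, and $\|N\|\leq n$. For bounded symmetric $\phi$, put $\cN(\phi)=\langle\phi\Psi,N\phi\Psi\rangle$.

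If $\phi$ depends only on cell counts, Lemma \ref{lem:cells} identifies $\cN(\phi)$ with the second sum in \eqref{eq:defN}. Replacing each variable of $h$ by a fixed point of its cell gives a function of the counts with the same bound $\tau$. These functions converge uniformly to $h$ as the cell diameters tend to zero. Since $N$ is bounded, dominated convergence shows that \eqref{eq:ent} holds for $h$, with $\cN$ in place of $\cN_H$.

Let $\mathcal T$ be the sum of the operators $T$ acting on each variable, minus $\lambda_1+\cdots+\lambda_n$. Then $\mathcal T\Psi=0$, and comparing eigenvalues on the basis $v_{k_1}\wedge\cdots\wedge v_{k_n}$ gives $\mathcal T\succeq\gamma N$. For smooth real $\phi$, the product rule gives the pointwise identity
\[
|\nabla(\phi\Psi)|^2=\re\langle\nabla(\phi^2\Psi),\nabla\Psi\rangle+|\nabla\phi|^2|\Psi|^2 .
\]
For symmetric $\phi$, integrating and using $\mathcal T\Psi=0$ yields
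\[
\gamma\,\cN(\phi)\leq\langle\phi\Psi,\mathcal T\phi\Psi\rangle=\EE|\nabla\phi|^2 .
\]
We apply this to the real and imaginary parts of $\phi_z$. Since $\phi_{\bar z}=\overline{\phi_z}$, for $\re z=\frac12$ we get
\[
\tfrac12\big(\cN(\phi_z)+\cN(\phi_{\bar z})\big)=\cN(\re\phi_z)+\cN(\im\phi_z)\leq\frac1\gamma\,\EE|\nabla\phi_z|^2=\frac1\gamma\,\EE\big[e^h|\nabla h|^2\big].
\]
The measure $\omega$ is invariant under conjugation, so \eqref{eq:grad} follows from \eqref{eq:ent}.
\end{proof}

The spherical ensemble is the Coulomb gas of $n$ points on the unit sphere of $\RR^3$ with density proportional to $\prod_{k<l}|x_k-x_l|^2$. It is the process of $n$ free fermions for the monopole bundle of degree $n-1$, with $U=0$. Writing $\sigma=(n-1)/2$, the eigenvalues are $\ell(\ell+1)-\sigma^2$ with multiplicity $2\ell+1$, for $\ell=\sigma,\sigma+1,\ldots$ (see \cite{WuYang}). Thus $\gamma=n+1$, and we obtain:

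\begin{corollary}\label{cor:sphere}
For the spherical ensemble with $n$ points, and $h$ as in Theorem \ref{thm:grad},
\[
\ent(e^h)\leq\frac{e^{2\tau}}{2(n+1)}\,\EE\big[e^h|\nabla h|^2\big].
\]
\end{corollary}

The factor $1/(2(n+1))$ is optimal for every $n$. To see this, let $F$ be the sum of the heights of the points. By the independence of moduli for radial determinantal processes \cite{HKPV}, the set of heights has the law of $\{2\beta_k-1:1\leq k\leq n\}$, with independent $\beta_k\sim\mathrm{Beta}(k,n+1-k)$. Hence $\var(F)=\frac{2n}{3(n+1)}$, while $\EE|\nabla F|^2=\frac{2n}3$. For $h=\varepsilon F$, the ratio of the two sides of the corollary tends to $1$ as $\varepsilon\to0$.

\begin{remark}
For the related Ginibre gas, Chafa\"{\i} \cite{Chafai} recently proved an optimal Poincar\'e inequality. On the sphere, Berman \cite{Berman} obtained sharp sub-Gaussian bounds for linear statistics. Corollary \ref{cor:sphere} controls the entropy of nonlinear statistics. The logarithmic energy in two dimensions has no Hessian lower bound, so the Bakry--\'Emery criterion is unavailable, just as projection kernels have no finite strong log-concavity parameter. In both settings, Proposition \ref{prop:ent} takes the place of the curvature assumption. We do not know whether the factor $e^{2\tau}$ can be removed from Corollary \ref{cor:sphere}.
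\end{remark}

\end{document}
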